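# A Sharp Bound on the Number of Stable Limiting Values in the Duality Gap of an SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semidefinite program (SDP) of order $n$ with $m$ equations such that both it and its dual are feasible. Tsuchiya, Lourenço, Muramatsu and Okuno regularized such a pair by two shifts of sizes $\varepsilon$ and $\eta$, and showed that the regularized optimal values can converge to points inside the duality gap. We call a limit *stable* if it does not move when $\varepsilon$ and $\eta$ are multiplied by arbitrary positive constants. These are exactly the limits at which the residuals, the complementarity and the difference of the two objective values all vanish. We prove that there are at most $\min\{m,\ n(n+1)/2-m\}$ stable values. The bound is attained whenever $n\ge 2m-1$, and is attained up to $O(n^{3/2}\log n)$ for every $m$. Thus the largest number of stable values in order $n$ is $(1/4+o(1))n^2$. We also identify these values: they are the dual optimal values obtained by adding a nested sequence of redundant equations to the primal problem. No assumption on the singularity degree is made.

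**keywords**: Semidefinite programs, nonzero duality gaps, regularization, redundant equations, infeasible interior-point algorithms

## 1 Introduction

When neither an SDP nor its dual is strongly feasible, their optimal values may differ. Facial reduction [4] and extended duals [11] remove this gap by reformulating the problem. Regularization instead relaxes both semidefinite constraints slightly and lets the relaxation vanish. This is also what an infeasible interior-point algorithm does implicitly.

Tsuchiya, Lourenço, Muramatsu and Okuno [17] proved that the regularized optimal value has a limit when the two relaxations vanish in a fixed proportion, and that the limit lies between the dual and primal optimal values. In their three examples, the limit varies with the proportion. A user could therefore detect the trouble by solving the problem again with another proportion.

In this paper, we study the limits that pass this test, whatever the relative speed of the two relaxations. The primal and dual optimal values are among them, but there can be others. We ask:

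*How many values can pass the test, and of which problems are they the optimal values?*

We show that each of them is the dual value of the original problem after some redundant equations have been added. The sets of added equations are nested, so a dimension count bounds the number of values. We then construct instances with about $n^2/4$ such values, which matches the bound. The same values turn out to be the only ones that an infeasible interior-point algorithm can report with all its termination tests satisfied in the limit, even if it uses different primal and dual stepsizes.

Section 2 states the main results, and Section 3 collects preliminaries. The structure theorem and the upper bound are proved in Section 4. Section 5 treats interior-point algorithms. The examples in Section 6 establish sharpness.

## 2 Main Results

### 2.1 Setup and Terminology

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product $\bullet$, and put $N=n(n+1)/2$. We consider

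$$\mathbf P:\ \min\ C\bullet X\ \text{ s.t. } A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0,$$

$$\mathbf D:\ \max\ b^Ty\ \text{ s.t. } S=C-\sum_iy_iA_i\succeq0,$$

with optimal values $v(\mathbf P)$ and $v(\mathbf D)$. **Throughout, both problems are feasible**, the $A_i$ are linearly independent, and $1\le m\le N-1$.

Fix a feasible solution $B$ of $\mathbf P$. Write $L=\{A_1,\dots,A_m\}^\perp$ and $\mathcal V=B+L$. Following [17], we fix $I_p,I_d\succ0$ and define, for $\varepsilon,\eta>0$,

$$\mathbf P(\varepsilon,\eta):\ \min\ (C+\varepsilon I_d)\bullet X\ \text{ s.t. } X\in B+\eta I_p+L,\ X\succeq0,$$

$$\mathbf D(\varepsilon,\eta):\ \max\ (B+\eta I_p)\bullet(C+\varepsilon I_d-S)\ \text{ s.t. } S\in C+\varepsilon I_d+L^\perp,\ S\succeq0.$$

In the dual, $y$ is determined by $S=C+\varepsilon I_d-\sum_i y_iA_i$. Both problems are strongly feasible, that is, they have positive definite feasible solutions. Their common optimal value is denoted by $v(\varepsilon,\eta)$.

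Replacing $C$ by a feasible slack $C-\sum_i\hat y_iA_i$ lowers $v(\varepsilon,\eta)$ by $b^T\hat y+O(\eta)$. All limits below are merely translated, so **we assume $C\succeq0$**.

The setting is then symmetric. Exchanging $(B,L,I_p,\eta)$ with $(C,L^\perp,I_d,\varepsilon)$ replaces $m$ by $N-m$, and $v(\varepsilon,\eta)$ by $(B+\eta I_p)\bullet(C+\varepsilon I_d)-v(\varepsilon,\eta)$. The words "by symmetry" refer to this exchange. The letter $K$ denotes a constant that may change from line to line.

**Definition.** A number $c$ is a *stable value* if there are positive sequences $\varepsilon_k,\eta_k\to0$ such that $v(\alpha\varepsilon_k,\beta\eta_k)\to c$ for all $\alpha,\beta>0$.

Let $\mathcal U\subseteq\mathcal V$ be an affine space containing every feasible solution of $\mathbf P$. Replacing $\mathcal V$ by $\mathcal U$ amounts to adding redundant equations to $\mathbf P$. We denote the dual of the resulting SDP by $\mathbf D[\mathcal U]$.

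### 2.2 Main Results

Let $\Sigma(n,m)$ be the supremum of the number of stable values over all instances of order $n$ with $m$ equations.

**Theorem 1.** *The following statements hold.*

1. $\Sigma(n,m)\le\min\{m,N-m\}$.
2. $\Sigma(n,m)=m$ *if* $n\ge2m-1$.
3. $\Sigma(n,m)\ge\min\{m,N-m\}-Kn^{3/2}\log n$ *for an absolute constant $K$.*

*In particular, $\max_m\Sigma(n,m)=(1/4+o(1))n^2$.*

To describe the stable values, we put

$$f_\lambda(\alpha,\beta)=\lim_{t\downarrow0}v(\alpha t^{1-\lambda},\beta t^{\lambda})\qquad(0<\lambda<1,\ \alpha,\beta>0).$$

Theorem 3 below shows that this limit exists. The limiting value $v_a(\theta)$ of [17] is $f_{1/2}(\cos\theta,\sin\theta)$.

**Theorem 2.** *There are an integer $\kappa\ge0$, numbers*

$$0=\lambda_0<\lambda_1<\dots<\lambda_{\kappa+1}=1,\qquad v(\mathbf D)=c_0<\dots<c_\kappa=v(\mathbf P),$$

*and affine spaces $\mathcal V\supseteq\mathcal U_0\supsetneq\dots\supsetneq\mathcal U_\kappa$ containing the feasible region of $\mathbf P$, all independent of $I_p$ and $I_d$, with the following properties.*

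1. *The stable values are exactly $c_0,\dots,c_\kappa$.*
2. $c_j=v(\mathbf D[\mathcal U_j])$ *for every $j$.*
3. *If $\lambda_j<\lambda<\lambda_{j+1}$, then $f_\lambda\equiv c_j$. For $1\le j\le\kappa$, the function $f_{\lambda_j}$ has infimum $c_{j-1}$ and supremum $c_j$.*

We call $\lambda_1,\dots,\lambda_\kappa$ the *critical exponents*. Item 2 is the key point. It says that regularization enforces some redundant equations and not others, and returns the dual value of the corresponding formulation.

### 2.3 Related Work

The closest works are [17] and its sequel [18]. The sequel proves that $v_a$ is continuous on $[0,\pi/2]$ when both problems have singularity degree one, and gives a discontinuous example of singularity degree two. In our terms, its positive result says that $f_{1/2}$ spans the whole gap, so that no stable value lies strictly inside. Neither paper counts or identifies the values that can occur in higher degree.

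Pataki [8] notes that there is no gap when $m=1$, and characterizes gaps when $m=2$. Item 1 of Theorem 1 extends the first fact to every $m$. Strengthening the dual through implied constraints is also the principle of partial facial reduction [9].

Finiteness of the number of stable values is to be expected from semialgebraicity, but a polynomial bound is less evident. For comparison, the limit of a family of linear programming central paths can have exponentially many segments [1].

Several ingredients have precedents. Block rescaling of central paths is used under strict complementarity in [6]. Orders of vanishing in singular problems are studied in [15, 14], and semialgebraic methods for central paths in [2]. The limit of a subspace under a one-parameter scaling is the initial-form construction of Gröbner basis theory [16]. Our examples use the standard representation of geometric means by $2\times2$ blocks [3], and staircase patterns like those of [15, 8].

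## 3 Preliminaries

### 3.1 Asymptotic Strong Duality

The asymptotic duality theorem, in the form of [17, Theorem 3], gives

$$v(\mathbf D[\mathcal U])=\lim_{\delta\downarrow0}\ \inf\{C\bullet Y: Y\in\mathcal U,\ Y\succeq-\delta I\}.\tag{1}$$

Here $I$ may be replaced by any positive definite matrix. Substituting $X=Y+\eta I_p$, we also have

$$v(\varepsilon,\eta)=\eta(C+\varepsilon I_d)\bullet I_p+\min\{(C+\varepsilon I_d)\bullet Y: Y\in\mathcal V,\ Y\succeq-\eta I_p\}.\tag{2}$$

Clearly $v$ is nondecreasing in $\varepsilon$. Together with (2), this shows that, as all parameters tend to zero,

$$v(\varepsilon,\eta)\le v(\varepsilon',\eta')+o(1)\quad\text{if }\varepsilon\le\varepsilon'\text{ and }\eta\ge\eta'.\tag{3}$$

By (2) and symmetry, every accumulation point of $v(\varepsilon,\eta)$ as $(\varepsilon,\eta)\to0$ lies in $[v(\mathbf D),v(\mathbf P)]$.

### 3.2 Central Points and Convergence of Data

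Let $(X(\varepsilon,\eta),S(\varepsilon,\eta))$ be the point on the central path of the regularized pair with $XS=I$. It is a semialgebraic function of $(\varepsilon,\eta)$. The next two lemmas use the orthogonality argument that is standard in interior-point theory.

**Lemma 1.** *Let $Y$ be feasible for $\mathbf P$. For $\varepsilon,\eta,\varepsilon',\eta'\in(0,1]$, put $X=X(\varepsilon,\eta)$, $S=X^{-1}$ and $X'=X(\varepsilon',\eta')$. Then $Y\bullet S$, $C\bullet X$, $\varepsilon\operatorname{tr}X$ and $\eta\operatorname{tr}S$ are uniformly bounded, and*

$$X'\preceq K\,(1+\varepsilon/\varepsilon'+\eta'/\eta)\,X.\tag{4}$$

*Proof.* Since $X'-Y-\eta'I_p\in L$ and $S-C-\varepsilon I_d\in L^\perp$,

$$X'\bullet S+(Y+\eta'I_p)\bullet(C+\varepsilon I_d)=X'\bullet C+\varepsilon X'\bullet I_d+Y\bullet S+\eta'I_p\bullet S.$$

For $(\varepsilon',\eta')=(\varepsilon,\eta)$, the left side is bounded and the four terms on the right are nonnegative. This proves the first claim. In general, the identity now gives $X'\bullet S\le K(1+\varepsilon/\varepsilon'+\eta'/\eta)$. Finally, $X'\preceq(X'\bullet X^{-1})X$. ∎

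Convergence of subspaces means convergence of their orthogonal projections. The following fact is known; compare [13].

**Lemma 2.** *Let $(B^k,C^k,L^k)\to(B^*,C^*,L^*)$, and suppose that $B^*+L^*$ and $C^*+(L^*)^\perp$ contain positive definite matrices. Let $X^k\in B^k+L^k$ and $S^k\in C^k+(L^k)^\perp$ be positive semidefinite, with $X^k\bullet S^k$ bounded. Then $(X^k,S^k)$ is bounded. If $X^k\bullet S^k\to0$, every accumulation point is optimal for the limiting primal-dual pair.*

*Proof.* Choose $\bar X^k\in B^k+L^k$ and $\bar S^k\in C^k+(L^k)^\perp$ with positive definite limits. Orthogonality gives

$$X^k\bullet\bar S^k+\bar X^k\bullet S^k=X^k\bullet S^k+\bar X^k\bullet\bar S^k,$$

which proves boundedness. Accumulation points are feasible, and they are complementary if $X^k\bullet S^k\to0$. ∎

### 3.3 Power Asymptotics

The real field with all real power functions is o-minimal and polynomially bounded [7]. We use the following consequence.

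**Fact.** *If $F$ is a semialgebraic function on $(0,\infty)^2$ and $a,a'\in\mathbb R$, then $F(t^a,t^{a'})$ either vanishes for all small $t>0$, or is asymptotic to $ct^h$ as $t\downarrow0$, for some $c\ne0$ and $h\in\mathbb R$.*

## 4 Proof of the Main Results

We first express $f_\lambda$ as the optimal value of a strongly feasible SDP. We then use this SDP to identify $\inf f_\lambda$ as a dual value, and finally we count.

### 4.1 The Limit Problem

Let $H\in\mathcal S^n$ have eigenvalues $h_1,\dots,h_n$. In an orthonormal eigenbasis, give the entry $(i,j)$ the *weight* $(h_i+h_j)/2$. This defines an orthogonal decomposition $\mathcal S^n=\bigoplus_wE_w$, and we write $Y=\sum_wY_w$. The sums of weight spaces $E_{\le w}$ and $E_{\ge w}$ have the obvious meaning. Put

$$G_tY=t^{-H/2}Yt^{-H/2}=\sum_wt^{-w}Y_w.$$

The maps $G_t$ are self-adjoint, preserve positive definiteness, and satisfy $G_{st}=G_sG_t$. We have $Y\in E_{\le0}$ if and only if $G_tY$ stays bounded as $t\downarrow0$.

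Define the $G_t$-invariant subspace

$$L_H=\bigoplus_w\{Y_w:Y\in L\cap E_{\le w}\}.$$

Build a basis of $L$ by extending bases along the chain $L\cap E_{\le w}$. A vector $Z$ introduced at weight $w$ satisfies $t^wG_tZ\to Z_w$, and these limits form a basis of $L_H$. Hence, as $t\downarrow0$,

$$G_tL\to L_H,\qquad G_t^{-1}L^\perp=(G_tL)^\perp\to L_H^\perp.\tag{5}$$

Fix $\lambda\in(0,1)$, and put $J_p=(I_p)_\lambda$ and $J_d=(I_d)_{\lambda-1}$. The *limit pair* is

$$\mathbf P_H(\alpha,\beta):\ \min\ (C_0+\alpha J_d)\bullet X\ \text{ s.t. } X\in B_0+\beta J_p+L_H,\ X\succeq0,$$

$$\mathbf D_H(\alpha,\beta):\ \max\ (B_0+\beta J_p)\bullet(C_0+\alpha J_d-S)\ \text{ s.t. } S\in C_0+\alpha J_d+L_H^\perp,\ S\succeq0.$$

We say that $H$ is *$\lambda$-admissible* if

- (a) its eigenvalues lie in $[\lambda-1,\lambda]$, $B\in E_{\le0}$ and $C\in E_{\ge0}$;
- (b) $\mathbf P_H(1,1)$ and $\mathbf D_H(1,1)$ are strongly feasible.

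**Theorem 3.** *For each $\lambda\in(0,1)$ there is a unique $\lambda$-admissible matrix $H=H_\lambda$. It does not depend on $I_p$ or $I_d$, and it has the following properties.*

1. *Every feasible solution of $\mathbf P$ lies in $E_{\le0}$, and $K^{-1}t^H\preceq X(t^{1-\lambda},t^\lambda)\preceq Kt^H$ for small $t$.*
2. *For all $\alpha,\beta>0$, the limit pair is strongly feasible and has optimal value $f_\lambda(\alpha,\beta)$.*
3. *Let $t_k\to0$, and let $(X^k,S^k)$ be feasible for the regularized pair at $(\alpha t_k^{1-\lambda},\beta t_k^\lambda)$, with $X^k\bullet S^k\to0$. Then $(G_{t_k}X^k,G_{t_k}^{-1}S^k)$ is bounded, and its accumulation points are optimal for the limit pair.*

*Proof.* Write $X(t)=X(t^{1-\lambda},t^\lambda)$ and $S(t)=X(t)^{-1}$.

**(Step 1) Consequences of admissibility.** Under (a), the matrices $J_p$ and $J_d$ are the compressions of $I_p$ and $I_d$ to the eigenspaces of $H$ for $\lambda$ and $\lambda-1$. Moreover,

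$$G_t(B+\beta t^\lambda I_p)\to B_0+\beta J_p,\qquad G_t^{-1}(C+\alpha t^{1-\lambda}I_d)\to C_0+\alpha J_d.\tag{6}$$

By (5) and (6), the change of variables $(X,S)\mapsto(G_tX,G_t^{-1}S)$ turns the regularized pair into one whose data converge to those of the limit pair. It preserves the objective values and $X\bullet S$.

Suppose that (b) also holds. We have

$$G_s(B_0+\beta J_p+L_H)=B_0+s^{-\lambda}\beta J_p+L_H,\tag{7}$$

and similarly on the dual side. So the limit pair is strongly feasible for all $\alpha,\beta>0$. Lemma 2 gives item 3. Applying item 3 to optimal solutions gives item 2, including the existence of the limit $f_\lambda$.

By Lemma 2, $G_tX(t)$ and its inverse $G_t^{-1}S(t)$ are bounded. This is the two-sided estimate in item 1. It shows that, for each $a$, the space $\{u:u^TX(t)u=O(t^a)\}$ is the sum of the eigenspaces of $H$ with eigenvalues at least $a$. These spaces determine the symmetric matrix $H$, which proves uniqueness.

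Suppose that $I_p$ is replaced by $I_p'$. Then $\beta J_p'\succeq J_p$ for large $\beta$. Adding $\beta J_p'-J_p$ to a positive definite feasible solution and using (7), we see that (b) persists. The same applies to $I_d$.

**(Step 2) Existence.** By the Fact, $u^TX(t)u$ is asymptotic to a positive multiple of some power $t^{h(u)}$ for each $u\neq0$. Since $(u^TX(t)u)^{1/2}$ is a norm, the sets $U_a=\{u:h(u)\ge a\}\cup\{0\}$ are nested subspaces. Thus $h$ takes finitely many values $a_1>\dots>a_r$. Let $H$ act as $a_1$ on $U_{a_1}$, and as $a_i$ on $U_{a_i}\cap U_{a_{i-1}}^\perp$ for $i>1$.

For every eigenvector $u$ of $H$, the quantity $u^T(G_tX(t))u$ has a finite positive limit. Hence $G_tX(t)$ is bounded. By the Fact, it converges to some $\bar X\succeq0$, and $\ker\bar X$ contains no eigenvector of $H$.

By (4), $X(t/2)\preceq KX(t)$. Applying $G_t=G_2G_{t/2}$ and passing to the limit, we obtain

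$$2^{-H/2}\bar X\,2^{-H/2}\preceq K\bar X.$$

So $\ker\bar X$ is invariant under $2^{-H/2}$. If it were nonzero, it would contain an eigenvector of $H$. Therefore $\bar X\succ0$, and $G_t^{-1}S(t)\to\bar X^{-1}$.

We now apply Lemma 1. The bounds on $t^{1-\lambda}\operatorname{tr}X(t)$ and $t^\lambda\operatorname{tr}S(t)$ place the eigenvalues of $H$ in $[\lambda-1,\lambda]$. For a feasible solution $Y$ of $\mathbf P$, the bound on $Y\bullet S(t)=G_tY\bullet G_t^{-1}S(t)$ shows that $G_tY$ is bounded, so $Y\in E_{\le0}$. Likewise, the bound on $C\bullet X(t)$ gives $C\in E_{\ge0}$. This proves (a) and the rest of item 1. By (5) and (6), the matrices $\bar X$ and $\bar X^{-1}$ verify (b). ∎

### 4.2 The Equations Enforced by Regularization

Using the weights of $H_\lambda$, we define

$$\mathcal V_\lambda=\mathcal V\cap E_{\le0}.$$

By Theorem 3, this affine space contains the feasible region of $\mathbf P$ and does not depend on $I_p$ or $I_d$.

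**Proposition 1.** $\inf f_\lambda=v(\mathbf D[\mathcal V_\lambda])$.

*Proof.* Write $H=H_\lambda$ and $d=v(\mathbf D[\mathcal V_\lambda])$. Since $C\in E_{\ge0}$, we have $C\bullet Y=C_0\bullet Y_0$ for all $Y\in\mathcal V_\lambda$.

We first prove $d\le f_\lambda(\alpha,\beta)$. Let $X\succ0$ be feasible for $\mathbf P_H(\alpha,\beta)$, and write $X=B_0+\beta J_p+Z$ with $Z\in L_H$. For each weight $w\le0$, choose $Z^w\in L\cap E_{\le w}$ whose component of weight $w$ is $Z_w$. Put

$$Y(t)=B+\sum_{w\le0}t^wZ^w\in\mathcal V_\lambda,\qquad Q(t)=\sum_{w>0}t^wX_w.$$

Then $G_t(Y(t)+Q(t))\to X\succ0$. Hence $Y(t)\succ-Q(t)$ for small $t$, while $Q(t)\to0$. The component of $Y(t)$ of weight zero is $X_0$. So (1) gives

$$d\le C_0\bullet X\le(C_0+\alpha J_d)\bullet X.$$

Taking the infimum over $X$ proves the claim.

For the converse, fix $\bar X\succeq\gamma I$ feasible for $\mathbf P_H(1,1)$, where $\gamma>0$. Let $\theta\in(0,1)$, and let $Y\in\mathcal V_\lambda$ satisfy $Y\succeq-\theta\gamma I$. Then $Y_0\in B_0+L_H$. Consider

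$$X=(1-\theta)Y_0+\frac\theta2\,(G_s\bar X+G_{1/s}\bar X)\ \succeq\ (1-\theta)Y_0+\frac{\theta\gamma}2\,(s^{-H}+s^H).$$

The right side is block diagonal with respect to $\ker H$ and its orthogonal complement. On $\ker H$, the blocks of $Y_0$ and $Y$ agree, so that block of the right side is positive semidefinite. The other block is positive definite for small $s$.

For such $s$, (7) shows that $X$ is feasible for $\mathbf P_H(\alpha,\beta)$, with $\beta=\theta(s^{-\lambda}+s^\lambda)/2$ and any $\alpha$. Letting $\alpha\downarrow0$ gives

$$\inf f_\lambda\le C_0\bullet X=(1-\theta)\,C\bullet Y+\theta\,C_0\bullet\bar X.$$

By (1), the infimum of $C\bullet Y$ over the permitted $Y$ is at most $d$. Letting $\theta\downarrow0$ completes the proof. ∎

**Proposition 2.** *If $\mu>\lambda$, then $\mathcal V_\mu\subseteq\mathcal V_\lambda$. For fixed $\lambda$, we have $\mathcal V_\mu=\mathcal V_\lambda$ for all $\mu<\lambda$ close enough to $\lambda$.*

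*Proof.* For any $\lambda$ and $\mu$, (4) and item 1 of Theorem 3 give

$$t^{H_\mu}\preceq K(1+t^{\mu-\lambda})\,t^{H_\lambda}$$

for small $t$. If $Y\in\mathcal V_\mu$, then $\pm Y\preceq Kt^{H_\mu}$. Hence, with the weights of $H_\lambda$, we have $G_tY=O(1+t^{\mu-\lambda})$, that is, $Y\in E_{\le\max\{0,\lambda-\mu\}}$.

This gives $\mathcal V_\mu\subseteq\mathcal V_\lambda$ when $\mu>\lambda$. It gives the same inclusion when $\lambda-\mu$ is positive but smaller than every positive weight of $H_\lambda$. In that case, the reverse inclusion holds by the first assertion. ∎

### 4.3 Counting

**(Proof of Theorem 2)** By (3),

$$\sup f_\lambda\le\inf f_\mu\qquad(\lambda<\mu).\tag{8}$$

A chain of affine spaces has finitely many members, so $\inf f_\lambda$ takes finitely many values by Propositions 1 and 2. By (8), only finitely many $f_\lambda$ are nonconstant. Let $\lambda_1<\dots<\lambda_\kappa$ be the corresponding exponents.

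The two propositions and (8) also show that $f_\mu\equiv\inf f_\lambda$ for $\mu$ slightly smaller than $\lambda$. By symmetry, $f_\mu\equiv\sup f_\lambda$ for $\mu$ slightly larger. This proves item 3, with numbers $c_0<\dots<c_\kappa$ in $[v(\mathbf D),v(\mathbf P)]$. By Proposition 1 and symmetry, neither $\inf f_\lambda$ nor $\sup f_\lambda$ depends on $I_p,I_d$. Hence neither do the $\lambda_j$ and $c_j$.

Take $\mathcal U_j=\mathcal V_\mu$ for the midpoint $\mu$ of $(\lambda_j,\lambda_{j+1})$. Item 2 is Proposition 1. The inclusions are strict because the $c_j$ are distinct.

Next, let $c>v(\mathbf D)$. By (1) and (2), the semialgebraic function $\eta\mapsto\sup\{\varepsilon\in(0,1]:v(\varepsilon,\eta)<c\}$ is well defined and positive for small $\eta$. So it exceeds $\eta^a$ for some $a>0$ and all small $\eta$. This gives $c_0\le f_{1/(1+a)}(1,1)\le c$. Thus $c_0=v(\mathbf D)$, and $c_\kappa=v(\mathbf P)$ by symmetry.

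Every $c_j$ is stable by item 3. For the converse, we use only the following weaker property of a stable value $c$: for some positive $\varepsilon_k,\eta_k\to0$,

$$\limsup_k v(\alpha\varepsilon_k,\eta_k)\le c\le\liminf_kv(\varepsilon_k,\beta\eta_k)\quad\text{for all }\alpha,\beta>0.\tag{9}$$

Taking $\alpha=\beta=1$ shows that $c\in[c_0,c_\kappa]$. Fix $\lambda=\lambda_j$ with $1\le j\le\kappa$, and write $\varepsilon_k=t_k^{1-\lambda}$. Since $f_\lambda(s^{1-\lambda}\alpha,s^\lambda\beta)=f_\lambda(\alpha,\beta)$, both $f_\lambda(\cdot,1)$ and $f_\lambda(1,\cdot)$ have the same range as $f_\lambda$.

If $\eta_k\le t_k^\lambda$ infinitely often, then (3) and (9) give $f_\lambda(\alpha,1)\le c$ for all $\alpha$, so $c\ge c_j$. Otherwise they give $c\le f_\lambda(1,\beta)$ for all $\beta$, so $c\le c_{j-1}$. Hence $c$ lies in none of the intervals $(c_{j-1},c_j)$, which proves item 1. ∎

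**(Proof of item 1 of Theorem 1)** By symmetry, it suffices to prove $\kappa+1\le N-m$. We may assume $\kappa\ge1$.

Choose $c$ with $c_{\kappa-1}<c<v(\mathbf P)$. By (1), for every $\delta>0$ there is $Y\in\mathcal U_{\kappa-1}$ with $Y\succeq-\delta I$ and $C\bullet Y\le c$. Moving $Y$ towards $B$, we may arrange that $C\bullet Y=c$. If $\mathcal U_{\kappa-1}$ had dimension at most one, this point would be the same for all $\delta$. It would then be feasible for $\mathbf P$, contradicting $c<v(\mathbf P)$.

Thus $\dim\mathcal U_{\kappa-1}\ge2$, and $N-m\ge\dim\mathcal U_0\ge\kappa+1$. ∎

## 5 Application to Infeasible Interior-point Algorithms

A step of an infeasible interior-point algorithm multiplies the primal and dual residuals by scalars. So, for the starting points of [17, Theorems 5 and 6], the iterates are feasible for regularized pairs, with $I_p$ and $I_d$ fixed by the starting point. The analysis in [17] treats equal primal and dual stepsizes, for which $\varepsilon_k/\eta_k$ is constant, and concerns modified objective values. We allow arbitrary ratios and consider the actual objective values.

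Call $(X^k,S^k,y^k)$ a *solving sequence* if it is feasible for $\mathbf P(\varepsilon_k,\eta_k)$ and $\mathbf D(\varepsilon_k,\eta_k)$, where $\varepsilon_k,\eta_k>0$ tend to zero, and if $X^k\bullet S^k\to0$.

**Theorem 4.** *The following statements hold.*

1. *A number $c$ is a stable value if and only if some solving sequence satisfies $C\bullet X^k\to c$ and $b^Ty^k\to c$. In particular, at most $\min\{m,N-m\}$ numbers arise in this way.*
2. *Let a solving sequence have $(\varepsilon_k,\eta_k)=t_k(\alpha,\beta)$, and put $f=f_{1/2}$. Then $\Delta=\alpha\,\partial_\alpha f(\alpha,\beta)$ exists, and*
$$C\bullet X^k\to f(\alpha,\beta)-\Delta,\qquad b^Ty^k\to f(\alpha,\beta)+\Delta.$$
*Moreover, $\Delta>0$ if $1/2$ is a critical exponent, and $\Delta=0$ otherwise.*

*Proof.* Along a solving sequence, the two regularized objective values are

$$C\bullet X^k+\varepsilon_kI_d\bullet X^k\quad\text{and}\quad b^Ty^k-\eta_kI_p\bullet S^k+o(1),$$

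and both equal $v(\varepsilon_k,\eta_k)+o(1)$. Using $X^k$ and $S^k$ in the problems with modified objectives, we get

$$v(\alpha\varepsilon_k,\eta_k)\le C\bullet X^k+\alpha\varepsilon_kI_d\bullet X^k,\qquad v(\varepsilon_k,\beta\eta_k)\ge b^Ty^k-\beta\eta_kI_p\bullet S^k-o(1).\tag{10}$$

If both actual objective values tend to $c$, then the nonnegative terms $\varepsilon_kI_d\bullet X^k$ and $\eta_kI_p\bullet S^k$ tend to zero. So (9) holds, and $c$ is stable by the proof of Theorem 2.

Conversely, let $c$ be stable, and take optimal solutions along the sequence in the definition. Then (10) with $\alpha=\beta=1/2$ forces the same two terms to tend to zero. This proves item 1.

For item 2, apply Theorem 3 with $\lambda=1/2$ and parameter $t_k^2$. Let $(\tilde X,\tilde S)$ be an accumulation point of the rescaled iterates. Along the corresponding subsequence,

$$C\bullet X^k\to f(\alpha,\beta)-\alpha J_d\bullet\tilde X,\qquad b^Ty^k\to f(\alpha,\beta)+\beta J_p\bullet\tilde S.$$

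For $s>0$, the matrix $\tilde X$ is feasible for $\mathbf P_H(s\alpha,\beta)$, and $\tilde S$ is feasible for $\mathbf D_H(\alpha,\beta/s)$. We also have $f(s\alpha,\beta)=f(\alpha,\beta/s)$ and $J_p\bullet C_0=J_p\bullet J_d=0$. Therefore

$$(1-s^{-1})\,\beta J_p\bullet\tilde S\ \le\ f(s\alpha,\beta)-f(\alpha,\beta)\ \le\ (s-1)\,\alpha J_d\bullet\tilde X.$$

Both bounds are differentiable and vanish at $s=1$, so their derivatives there agree. Hence $\Delta$ exists and equals $\alpha J_d\bullet\tilde X=\beta J_p\bullet\tilde S\ge0$ for every accumulation point. The same inequalities show that $\Delta=0$ exactly when $f$ is constant. ∎

By [17, Theorems 5 and 6], item 2 applies to the algorithms of Zhang [19] and of Potra and Sheng [10]. Item 1 restricts what any stepsize rule can report. It does not assert that a particular rule reaches every stable value.

## 6 Examples

Example 1 illustrates Theorem 3. Examples 2 and 3 prove items 2 and 3 of Theorem 1.

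Throughout, $I_p=I_d=I$ and $(\varepsilon,\eta)=(t^{1-\lambda},t^\lambda)$. We compute $f_\lambda(1,1)$ from (2). Since $C\succeq0$, a minimizer $Y$ in (2) satisfies $C\bullet(Y+\eta I)=O(1)$ and $\operatorname{tr}(Y+\eta I)=O(t^{\lambda-1})$. We put $\rho=1/|\log t|$.

### Example 1

Ramana's instance [11], as used in [17], minimizes $x_{11}$ subject to $x_{11}+2x_{23}=1$ and $x_{22}=0$. Take $B=C=\operatorname{Diag}(1,0,0)$ and $H=\operatorname{Diag}(0,\lambda,\lambda-1)$. The limit problem minimizes $x_{11}+\alpha x_{33}$ subject to $X\succeq0$, $x_{22}=\beta$ and

$$x_{23}=0\ \ (\lambda<\tfrac12),\qquad x_{11}+2x_{23}=1\ \ (\lambda=\tfrac12),\qquad x_{11}=1\ \ (\lambda>\tfrac12).$$

For $\alpha=\beta=1$, the identity matrix is feasible on both sides, so $H=H_\lambda$. The three optimal values are

$$0,\qquad\min_{x\le1/2}\Big(1-2x+\frac\alpha\beta x^2\Big),\qquad1.$$

The middle one recovers the formula in [17, Example 1]. The equation that distinguishes $\mathcal U_1$ from $\mathcal U_0$ is $x_{23}=0$.

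### Example 2

Let $k=m-1$ and $n\ge2k+1$, and number the rows from $0$. For $1\le j\le k$, write $u_j=Y_{jj}$, $s_j=Y_{0j}$ and $z_j=Y_{k+j,k+j}$. Put $u_{k+1}=0$. Consider

$$\min\ \sum_jz_j\quad\text{s.t.}\quad Y_{00}=0,\quad z_j+s_j-u_{j+1}=1\ \ (1\le j\le k),\quad Y\succeq0.$$

This problem is feasible, has $m$ independent equations, and has $C\succeq0$. Let $0\le r\le k$ and $2^{-r-1}<\lambda<2^{-r}$. We claim that $f_\lambda(1,1)=k-r$.

A minimizer in (2) has $z_j=O(1)$, $u_1=O(t^{\lambda-1})$ and $s_j^2\le\eta(u_j+\eta)$. By induction,

$$u_j=O(1+t^{\lambda-2^{1-j}}),\qquad s_j=O(t^{\lambda/2}+t^{\lambda-2^{-j}}).$$

For $j>r$, it follows that $s_j\to0$ and $z_j\ge1-o(1)$. Hence $f_\lambda(1,1)\ge k-r$.

Conversely, take $u_j=\rho t^{\lambda-2^{1-j}}$, $s_j=1+u_{j+1}$ and $z_j=0$ for $j\le r$. Take $u_j=s_j=0$ and $z_j=1$ for $j>r$, and set the remaining entries to zero. For small $t$, we have $\sum_{j\le r}s_j^2/u_j\le4k\rho\eta\le\eta$, so $Y\succeq-\eta I$. Since $\varepsilon\operatorname{tr}Y\to0$, the claim follows.

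Each of these intervals contains a noncritical exponent. So $0,1,\dots,m-1$ are stable values, which proves item 2 of Theorem 1.

### Example 3

To obtain about $N/2$ stable values, we must use only two matrix entries for each. One entry will be forced to zero at its own exponent. It will be tied to a second entry, which is bounded at that exponent and whose value can therefore be rewarded in the objective.

**The pairing.** Let $q\ge4$, and let $R$ be the least power of two with $R^2>2q+2$. Put $T=2R^2$ and $\sigma=1/T$. For $1\le i\le q$, define

$$a_i=2i,\qquad d_i=q+i+2.$$

In terms of $\tau=\lambda T$, the $i$th diagonal entry of our main block can be large for $\tau<a_i$, is bounded for $a_i<\tau<d_i$, and vanishes for $\tau>d_i$.

The number of pairs $(i,j)\in\{1,\dots,q\}^2$ with $d_i<a_j$ is

$$(q-3)+(q-5)+\dots=\lfloor(q-2)^2/4\rfloor.$$

Let $\mathcal E$ be any set of $M$ such pairs. The *partner* of $e=(i,j)\in\mathcal E$ is $(k,l)=(i+1,\,d_i-j)$. Since $a_l=2d_i-a_j$, we have

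$$i<k<l<j,\qquad a_k<a_l<d_i,\qquad d_i+1=d_k<d_l.\tag{11}$$

The partner determines $e$. It does not belong to $\mathcal E$, because $a_l<d_k$. The numbers

$$\tau_e=\frac{d_i+\sigma a_j}{1+\sigma}=d_i+\frac{a_j-d_i}{T+1}\in(d_i,d_i+1)$$

are distinct. We label the pairs $e=1,\dots,M$ in increasing order of $\tau_e$, and put $\omega_e=5^{-e}$. Let $\mathcal E_l$ consist of the pairs whose partner has second index $l$. For nonempty $\mathcal E_l$, put $\Omega_l=\sum_{e\in\mathcal E_l}\omega_e$.

**The SDP.** We describe $\mathcal V$ as a family of block diagonal matrices whose entries are affine functions of free variables.

We first create auxiliary expressions, each with a *level*. The constant $0$ has level $\lambda$, the constant $1$ has level $0$, and one variable has level $\lambda-1$. Given expressions $u'$ and $u''$, adding a block

$$\begin{pmatrix}u'&u\\u&u''\end{pmatrix}$$

creates a new variable $u$, whose level is the mean of their levels. By bisection, $O(\log q)$ blocks produce the level $\lambda-c/T$ for any integer $0\le c\le T$. A further $\log_2T$ blocks, using the constant $1$, multiply this level by $\sigma$. We create both levels for each $c=2c'$ and each $c=2Rc''$, where $0\le c',c''<R$. All levels lie in $[\lambda-1,\lambda]$.

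Next we add three blocks of order $2R$, of the form

$$\begin{pmatrix}\operatorname{Diag}(u'_{c'})&U\\U^T&\operatorname{Diag}(u''_{c''})\end{pmatrix}.$$

We call the entry $(c',c'')$ of $U$ its *position* $c'+Rc''$. Unspecified entries are zero.

1. In the first block, $u'_{c'}$ and $u''_{c''}$ have levels $\lambda-2c'/T$ and $\lambda-2Rc''/T$. Position $d_i$ holds a variable $r_i$.
2. In the second block, these levels are multiplied by $\sigma$. Position $a_i$ holds a variable $p_i$.
3. In the third block, all diagonal entries are $1$. Distinct positions hold $r_1,\dots,r_q$ and the expressions $z_l=\Omega_l^{-1}\sum_{e\in\mathcal E_l}\omega_ex_e$, where the $x_e$ are variables.

The main block $W$ has order $q$. Its nonzero entries are $W_{ii}=p_i+r_i$ and, symmetrically,

$$W_{ij}=W_{kl}=x_e\quad\text{for each }e=(i,j)\in\mathcal E\text{ with partner }(k,l).$$

We minimize

$$\sum_e\omega_e(1-x_e)=\sum_l\Omega_l(1-z_l).$$

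This equals $C\bullet Y$ for a matrix $C\succeq0$: for each $l$, place $\frac{\Omega_l}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ on the two rows and columns of $z_l$, and add these matrices. Setting all variables to zero gives a feasible solution. So both $\mathbf P$ and $\mathbf D$ are feasible.

Fix $e=(i,j)$ with partner $(k,l)$, and let $\max\{d_i,\tau_{e-1}\}<\tau<\tau_e$, where $\tau_0=0$. Put $s=t^{1/T}$. We claim that

$$\tfrac14\,5^{-e}\ \le\ \sum_{e'}\omega_{e'}-f_\lambda(1,1)\ <\ \tfrac54\,5^{-e}.\tag{12}$$

**The upper estimate in (12).** Let $Y$ be a minimizer in (2). The trace bound and induction on the $2\times2$ blocks show that every auxiliary expression $u$ of level $\ell$ satisfies $|u|+\eta=O(t^\ell)$. The $2\times2$ principal minors of $Y+\eta I$ in the three blocks of order $2R$ then give, for all indices $\nu$,

$$r_\nu=O(s^{\tau-d_\nu}),\qquad p_\nu=O(s^{\sigma(\tau-a_\nu)}),\qquad|r_\nu|,\,|z_\nu|\le1+\eta.$$

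Let $e'=(i',j')$ precede $e$. The minor of $W+\eta I$ on $\{i',j'\}$ gives

$$x_{e'}^2=O\Big(\big(s^{\sigma(\tau-a_{i'})}+s^{\tau-d_{i'}}\big)\big(1+s^{\sigma(\tau-a_{j'})}\big)\Big).$$

The four exponents in this product are

$$\sigma(\tau-a_{i'}),\qquad\tau-d_{i'},\qquad2\sigma(\tau-i'-j'),\qquad(1+\sigma)(\tau-\tau_{e'}).$$

They are positive, because $\tau>\tau_{e'}>d_{i'}>\max\{a_{i'},\,i'+j'\}$. Hence $x_{e'}\to0$.

Now consider a nonempty group $\mathcal E_\nu$.

- If $a_\nu<\tau$, then for each partner $(k',\nu)$ we have $p_{k'},p_\nu\to0$ by (11). The minor on $\{k',\nu\}$ gives $|x_{e'}|\le1+o(1)$ for all $e'\in\mathcal E_\nu$.
- If $a_\nu\ge\tau$, then (11) gives $\tau_{e'}>\tau$, and hence $e'\ge e$, for all $e'\in\mathcal E_\nu$. This group contributes $\Omega_\nu z_\nu\le\Omega_\nu+o(1)$ to $\sum_{e'}\omega_{e'}x_{e'}$.

Altogether, $\sum_{e'}\omega_{e'}x_{e'}\le\sum_{e'\ge e}\omega_{e'}+o(1)$. The finite sum on the right is less than $\frac545^{-e}$. Since $\varepsilon\operatorname{tr}Y\ge-o(1)$, the upper estimate follows.

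**The lower estimate in (12).** Give each auxiliary variable of level $\ell$ the value $\rho t^\ell$. Set

$$x_e=r_k=r_l=\tfrac14,\qquad r_i=\tfrac13\rho s^{\tau-d_i},\qquad p_j=\rho s^{\sigma(\tau-a_j)},$$

and set all other variables to zero. We check that $Y+\eta I\succeq0$ for small $t$.

A symmetric matrix $Z$ with positive diagonal is positive semidefinite if

$$\sum_{\nu<\nu'}\frac{|Z_{\nu\nu'}|}{\sqrt{Z_{\nu\nu}Z_{\nu'\nu'}}}\le1.$$

Every auxiliary expression $u$ of level $\ell$ satisfies $u+\eta\ge\rho t^\ell$. So the criterion applies to the $2\times2$ blocks and to the second block of order $2R$. Since $d_i<\tau<d_k<d_l$, the sum is at most $1/3+o(1)$ in the first block, and at most $3/4+o(1)$ in the third.

The nonzero part of $W$ consists of two blocks of order two. On $\{k,l\}$, all entries equal $1/4$. On $\{i,j\}$, the off-diagonal entry is $1/4$, and the diagonal entries have product

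$$r_ip_j=\tfrac13\rho^2s^{(1+\sigma)(\tau-\tau_e)}\to\infty.$$

Thus $W\succeq0$. Every diagonal entry of $Y$ is $O(1+\rho t^{\lambda-1})$, so $\varepsilon\operatorname{tr}Y\to0$. This proves (12).

The ranges in (12) are disjoint for distinct $e$, and each of our intervals of $\tau$ contains a value for which $\lambda$ is noncritical. So the instance has at least $M$ stable values.

**The dimensions.** The order of the instance is $q+O(\sqrt q\log q)$. Given a large $n$, choose $q=n-O(\sqrt n\log n)$ so that the order is at most $n$, and pad with $1\times1$ blocks equal to $1$. Then

$$\lfloor(q-2)^2/4\rfloor\ge N/2-O(n^{3/2}\log n).$$

For an absolute integer $K_0$, the dimension of $\mathcal V$ lies between $M$ and $M+K_0n$. Also, at least $N-2M-K_0n$ entries above the diagonal are identically zero. Any of these entries may be made a free variable without affecting (12). Indeed, the upper estimate uses only the trace and $2\times2$ minors that avoid them, and the lower estimate sets them to zero.

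By symmetry, we may assume $N-m\le m$. Take

$$M=\min\{\lfloor(q-2)^2/4\rfloor,\ N-m-K_0n\}.$$

If $M\le0$, there is nothing to prove. Otherwise $\dim\mathcal V\le N-m$ initially. Freeing entries one at a time raises the dimension to at least $N-M-K_0n\ge m\ge N-m$, so we can stop at exactly $N-m$. Small values of $n$ are absorbed in the constant. This proves item 3 of Theorem 1. ∎

## 7 Concluding Discussion

We identified the limits of regularization that survive a change of proportion. They form a finite chain of dual values, generated by nested redundant equations, and they do not depend on the perturbation matrices. Their number is at most $\min\{m,N-m\}$. This bound is exact for $n\ge2m-1$, and is within $O(n^{3/2}\log n)$ of the truth in general.

We have not determined $\Sigma(n,m)$ exactly in the remaining range, nor treated weakly infeasible pairs. Another open question is algorithmic. Conditions (a) and (b) certify a proposed matrix $H_\lambda$, but our existence proof does not compute it. A procedure of facial reduction type that finds $H_\lambda$ would reduce the evaluation of each stable value to one strongly feasible SDP of the original size.
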